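# A Log-Star Threshold for Bias-Corrected Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive prediction bias lengthens symmetric conformal intervals. The obvious remedy is to shift the predictions by whichever offset makes the calibrated interval shortest, but reusing the $n$ calibration points in this way can cost order $n^{-1/2}$ in coverage. We ask whether this loss can be repaid by making the interval longer by a factor $1+\varepsilon$, and we determine the minimax coverage deficit over all i.i.d. residual laws. The answer is governed by $\theta=\lim\varepsilon\log^*n$, where $\log^*$ is the iterated logarithm. If $\theta>\log2$, the deficit has exact order $1/(n\varepsilon)$. If $\theta<\log2$, it has order $n^{-1/2}$, and its leading constant is a staircase in $\theta$ with jumps at $\log\frac21,\log\frac32,\log\frac43,\dots$. The heights of the steps are expected maxima of Gaussian random walks. One deterministic, bias-invariant interval attains all of these bounds. Thus any fixed relative margin eventually removes the $n^{-1/2}$ loss for all distributions at once, but the calibration size needed is a tower of height about $(\log2)/\varepsilon$.

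## 1 Introduction

Split Conformal Prediction (CP) turns a point prediction into an interval by ranking the errors made on a calibration set [1, 2]. When the predictor has a systematic offset, the usual symmetric interval wastes length on one side. Cheung et al. [3] quantified this for imaging pipelines: a bias $b$ can add $2|b|$ to the symmetric length, whereas the asymmetric interval of [4, 5] does not change. They recommend letting the measured bias guide the choice of interval. Taken to its end, this advice says to try every offset $b$ and keep the shortest symmetric interval. Its length $W=\min_bL_{sym}(b)$ is at most that of either formulation. However, the offset is now fitted to the calibration data, so the coverage guarantee is lost.

The resulting interval is the shortest one containing a given number of residuals. Its asymptotics under regularity conditions are classical [6, 7]. Frey [8] computed its worst-case coverage, which falls short by about $1.12\sqrt{\alpha/n}$ at miscoverage level $\alpha$, and repaired it by including more residuals. General results on selecting or optimizing conformal sets also pay a slack of order $n^{-1/2}$ or more in the coverage level [9, 10, 11]. Liang, Zhu and Barber [12] restore exact validity after selection, with length guarantees under regularity assumptions. Wang [13] optimizes the split between the two tails for regularly varying laws. Srinivas [14] rescales the shortest empirical interval to trade length against mistakes on adversarial online sequences.

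We ask the question that a safety margin suggests. *If the interval may have length $(1+\varepsilon)W$, how much coverage must still be lost in the worst case?* Write $\Delta_n(\varepsilon)$ for this minimax deficit under i.i.d. sampling, and suppose that $\varepsilon_n\log^*n\to\theta$. We prove:

1. Below $\theta=\log2$, the quantity $\sqrt n\,\Delta_n$ converges to an explicit positive step function of $\theta$, away from its jumps (Props. 1 and 2).
2. Above $\theta=\log2$, the deficit drops to exact order $1/(n\varepsilon_n)$ (Props. 3 and 4).
3. For a fixed small $\varepsilon$, the drop occurs at a calibration size $n$ with $\log^*n\sim(\log2)/\varepsilon$ (Cor. 1).

These results extend earlier work in two directions. First, the $n^{-1/2}$ slack can be avoided without any assumption on the residual law: a length factor $1+o(1)$ reduces it to $O(\log^*n/n)$. Second, Frey's constant, which is the endpoint $\theta=0$, survives every margin $\varepsilon=o(1/\log^*n)$, even for a method that knows the residual law.

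## 2 Background: Split CP with an Unknown Bias

We use the absolute residual score. The residuals $Z_i=Y_i-\hat Y_i$, $i=1,\dots,n+1$, are i.i.d. from an arbitrary law $P$, and $P_n$ is the empirical law of the first $n$. Intervals are closed and bounded, and an interval $I$ of residuals stands for the prediction interval $\hat Y_{n+1}+I$. Fix $\alpha\in(0,1/2)$ and ranks $k=k_n$ with $k/n\to1-\alpha$. The standard choice is $k=\lceil(1-\alpha)(n+1)\rceil$. Put $p=k/(n+1)$, so that $(k-1)/n\le p<k/n$.

If $b$ is added to every prediction, the symmetric length $L_{sym}(b)$ is twice the $k$-th smallest of $|Z_1-b|,\dots,|Z_n-b|$. For a fixed $b$, the coverage is at least $p$ [1, 2]. The best length in hindsight is
$$W=\min_bL_{sym}(b)=\min_i\,\big(Z_{(i+k-1)}-Z_{(i)}\big).$$
For the standard $k$, every asymmetric interval with $\alpha_{lo}+\alpha_{hi}=\alpha$ contains at least $k$ residuals, so $W\le L_{asym}$ as well.

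For a data-dependent and possibly randomized interval $\hat I$, define
$$\operatorname{def}(\hat I,P)=p-\mathbb E\,P(\hat I),\qquad \Delta_n(\varepsilon)=\inf_{\hat I:\ |\hat I|\le(1+\varepsilon)W}\ \sup_P\ \operatorname{def}(\hat I,P).$$
The length constraint must hold for every sample.

Logarithms are natural. Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(i+1)=e^{\operatorname{tow}(i)}$ and $\log^*x=\min\{i:x\le\operatorname{tow}(i)\}$. We write $\ell=\log^*n$. Positive constants $c,C$ depend only on $\alpha$ and may change between lines. "Large $n$" may depend on the sequences $k_n,\varepsilon_n$ and on fixed parameters, but never on $P$. Finally, set
$$Q(w)=\sup_{|I|\le w}P(I),\qquad g(w)=\sqrt n\,(Q(w)-p),\qquad \kappa=\sup_I|P_n(I)-P(I)|,$$
and let $A_r=[-r,r]$ and $F(r)=P(A_r)$. We need the following standard facts.

**Lemma 1.**

(a) *The supremum defining $Q$ is attained. The function $Q$ is nondecreasing and right-continuous, and tends to $1$.*

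(b) *$\mathbb P(\kappa>t)\le2e^{-nt^2/2}$, and hence $\mathbb E\kappa^2\le4/n$.*

(c) *A fixed interval of mass $p+z/\sqrt n$, with $z\ge0$, contains fewer than $k$ calibration residuals with probability at most $e^{-2z^2}$.*

(d) *For a Brownian bridge $\mathbb U$, let $X(t)=\mathbb U(t+1-\alpha)-\mathbb U(t)$ on $[0,\alpha]$. Let $t(I)=\min\{\alpha,P(-\infty,\min I)\}$. The sample can be coupled with $\mathbb U$ so that*
$$\sqrt n\,(P_n(I)-P(I))=X(t(I))+o_1(1)\quad\text{whenever }|P(I)-p|\le(\log n)/\sqrt n.$$
*Here $o_1(1)$ is bounded in absolute value, uniformly in $I$, by a random variable whose mean tends to $0$ uniformly in $P$.*

(e) *Given the residuals, draw $T_i$ independently and uniformly from $[F(|Z_i|-),F(|Z_i|)]$. The $T_i$ are i.i.d. uniform, and $|Z_i|\le r$ exactly when $T_i\le F(r)$, almost surely. Let $V$ be the $k$-th smallest of $T_1,\dots,T_n$, and let $R=F^{-1}(V)$. Then $R$ is the $k$-th smallest $|Z_i|$, so $W\le2R$. Also $\mathbb EV=p$ and $\mathbb P(|V-p|>t)\le2e^{-2nt^2}$. For large $n$, the density $f$ of $V$ satisfies*
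$$f(v)\ge c\sqrt n\ \text{ if }|v-p|\le n^{-1/2},\qquad |(\log f)'(v)|\le Cn^{3/5}\ \text{ if }|v-p|\le2n^{-2/5}.$$

**Proof.** Part (a) lists basic properties of Lévy's concentration function [15]. Part (b) is the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [16], and (c) is Hoeffding's inequality. Part (d) follows from the quantile transform, the almost sure form of Donsker's theorem [17] and the continuity of $\mathbb U$, with uniform integrability supplied by (b). In (e), $V$ has law $\mathrm{Beta}(k,n+1-k)$ and its tail bound is again Hoeffding's. The density bounds follow from the tail bound and $(\log f)'(v)=(k-1-(n-1)v)/(v(1-v))$. ∎

If $0$ is a median of $P$, then every interval of mass above $1/2$ contains $0$. In that case
$$F(w/2)\le Q(w)\le\max\{1/2,F(w)\}.\tag{1}$$

## 3 Theoretical Analysis

All our upper bounds concern one procedure. For $0\le\varepsilon\le1/10$, put $\eta=\varepsilon^2$ and $\lambda=1+\varepsilon-2\eta$.

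1. Among the windows $[Z_i,Z_i+\lambda W]$, $i\le n$, let $\hat J$ be the leftmost one containing the most calibration residuals.
2. Extend $\hat J$ by $\eta W$ at each end. The result is the *stretched interval* $\hat S$.

The first step is Chernoff's modal interval [18] with a data-dependent width. It maximizes $P_n$ over all intervals of length at most $\lambda W$, so in particular $P_n(\hat S)\ge k/n$. The interval $\hat S$ has length $(1+\varepsilon)W$ and takes $O(n\log n)$ time to compute. Adding a constant to all predictions leaves $\hat Y_{n+1}+\hat S$ unchanged. When analyzing $\hat S$, we therefore assume that $0$ is a median of $P$.

All our lower bounds use $P(\hat I)\le Q(|\hat I|)$, which gives
$$\Delta_n(\varepsilon)\ge p-\mathbb E\,Q\big((1+\varepsilon)W\big)\quad\text{for every }P.\tag{2}$$
They consequently apply even to procedures that know $P$.

The constants in the answer are, for a standard Brownian motion $B$,
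$$\gamma_K=\sqrt{2\alpha}\max_{t_1,\dots,t_K\in[0,1]}\mathbb E\max_{i\le K}B(t_i),\qquad\gamma_\infty=\sqrt{2\alpha}\;\mathbb E\max_{t\le1}B(t)=2\sqrt{\alpha/\pi}.$$
A new time point strictly raises the expected maximum, so $0=\gamma_1<\gamma_2<\cdots$, and $\gamma_K\uparrow\gamma_\infty$ by path continuity. Writing $\mathbb U(t)=B(t)-tB(1)$ and using $\alpha<1/2$ shows that $X(t)-X(0)$ is $\sqrt2$ times a Brownian motion. Hence $\gamma_K$ is the largest value of $\mathbb E\max_{i\le K}X(t_i)$, and $\gamma_\infty=\mathbb E\max_tX(t)$.

We first explain where $\log^*n$ comes from. The starting point is that $W$ overshoots any moderate level with at least Gaussian probability, whatever the law $P$.

**Lemma 2.** *For large $n$, if $1\le z\le\log n$ and $g(w)\le z$, then $\mathbb P(W>w)\ge e^{-Cz^2}$.*

**Proof.** Generate the $Z_i$ from uniform variables $U_i$ by the quantile transform. The preimage of an interval $I$ is an interval of length $P(I)$. Put $u=p+z/\sqrt n$. Let $E$ be the event that every subinterval of $[0,1]$ of length $u$ contains fewer than $k$ of $U_1,\dots,U_n$. Then $E$ implies $W>w$.

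Each such subinterval contains $[1-p,p]$. Let $h=(z+2)/((1-u)\sqrt n)$. Let $\mu$ be the probability law on $[0,1]$ with density $1-2h(1-p)/(2p-1)$ on $[1-p,p]$ and $1+h$ elsewhere. Each subinterval of length $u$ has $\mu$-mass $u-h(1-u)=p-2/\sqrt n$. By Lemma 1(b), $\mu^{\otimes n}(E)\ge1-2e^{-2}>1/2$. The Cauchy–Schwarz inequality gives
$$1/4\le\mu^{\otimes n}(E)^2\le\mathbb P(E)\,(1+Ch^2)^n\le\mathbb P(E)\,e^{Cz^2}.\qquad∎$$

Call $P$ *hard* if $\operatorname{def}(\hat S,P)>0$. For a hard law, stretching gains little mass on average. We show that multiplying the length by $\lambda$ can then at most exponentiate $g$, up to constants and powers. So $g$ needs about $\log^*n$ such multiplications to become large.

**Lemma 3.** *Let $\varepsilon_n\le1/10$, and fix $\beta>1$ with $\log\beta<\liminf\varepsilon_n\ell$. For large $n$, every hard $P$ has a deterministic $r_*>0$ such that*
$$\mathbb P\big((1+\varepsilon_n)W>r_*\big)\le e^{-2\ell^2}\qquad\text{and}\qquad g(\beta r_*)\le\log n.$$

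**Proof.** By the choice of $\hat J$, we have $P(\hat S)\ge\max\{p,Q(\lambda W)\}-2\kappa$. Since $P$ is hard, Lemma 1(b) gives
$$\mathbb E\,g(\lambda W)_+\le4.\tag{3}$$
The left side is at least $g(\lambda w)\,\mathbb P(W>w)$. By Lemma 2, $g(w)\le z$ therefore implies $g(\lambda w)\le4e^{Cz^2}$ for $1\le z\le\log n$. Choose $C_0\ge1$ such that $C_0(4e^{Cz^2})^2\le e^{C_0z^2}$ for all $z\ge1$. Then $y(w)=C_0\max\{g(w),1\}^2$ satisfies
$$y(\lambda w)\le e^{y(w)}\quad\text{whenever }y(w)\le\log n.\tag{4}$$

Let $w_*=\min\{w:g(w)\ge\ell\}$ and $r_*=(1+\varepsilon_n)w_*$. By (3), $g(0)\le4<\ell$, so $w_*>0$. Lemma 1(c) gives $\mathbb P(W>w_*)\le e^{-2\ell^2}$, which is the first claim.

Next, $y(w_*/\lambda)\le C_0\ell^2$. Applying (4) a total of $j=\ell-2-\log^*(C_0\ell^2)$ times gives
$$g(\lambda^{j-1}w_*)\le y(\lambda^{j-1}w_*)\le\operatorname{tow}(\ell-2)<\log n.$$
Since $j\sim\ell$, the hypothesis on $\beta$ gives $\lambda^{j-3}\ge\beta$ for large $n$. Also $1+\varepsilon_n\le\lambda^2$. Hence $\beta r_*\le\lambda^{j-1}w_*$, and the second claim follows. ∎

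All plausible intervals contain the median, so a few slightly longer intervals cover them. Lemma 3 says that these longer intervals have almost no extra mass. This limits the number of essentially different choices available to the procedure.

**Proposition 1.** *Let $0\le\varepsilon_n\le1/10$. Then $\limsup\sqrt n\,\sup_P\operatorname{def}(\hat S,P)\le\gamma_\infty$. If $\liminf\varepsilon_n\ell>\log\frac{K+1}K$ for an integer $K\ge1$, the bound improves to $\gamma_K$.*

**Proof.** Put $\Lambda=\sqrt n\,(p-P(\hat S))$, so that
$$\Lambda\le\sqrt n\,(P_n(\hat S)-P(\hat S))\le\sqrt n\,\kappa.$$
Both $\sqrt n\kappa$ and $\max|X|$ have bounded second moments, so we may discard events of probability $o(1)$. We work on the event where both are at most $\log n$.

If $\Lambda<-\log n$, then $\Lambda\le\max_tX(t)$. Otherwise $|\Lambda|\le\log n$, and Lemma 1(d) gives
$$\Lambda\le X(t(\hat S))+o_1(1).\tag{5}$$
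Taking expectations proves the first claim.

For the second claim we may assume that $P$ is hard. Apply Lemma 3 with $\beta=(K+1)/K$, and discard the event $|\hat S|>r_*$. Since $P(\hat S)>1/2$, we have $0\in\hat S$. The left endpoint of $\hat S$ therefore lies in $[-ir_*/K,-(i-1)r_*/K]$ for some $1\le i\le K$. Then $\hat S$ is contained in
$$H_i=[-ir_*/K,\ (K+1-i)r_*/K].$$
As $|H_i|=\beta r_*$, we obtain
$$p-(\log n)/\sqrt n\le P(\hat S)\le P(H_i)\le p+(\log n)/\sqrt n.$$
So (5) applies, and $|t(\hat S)-t(H_i)|\le2(\log n)/\sqrt n$. By continuity of $X$, we get $\Lambda\le\max_{i\le K}X(t(H_i))+o_1(1)$. The points $t(H_i)$ are deterministic, so the expectation is at most $\gamma_K+o(1)$. ∎

These constants cannot be improved. We build a law with $K$ equally good intervals at each relevant length, and we let its concentration function grow like a tower.

**Proposition 2.** *If $\limsup\varepsilon_n\ell<\log\frac K{K-1}$ for an integer $K\ge2$, then $\liminf\sqrt n\,\Delta_n(\varepsilon_n)\ge\gamma_K$.*

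**Proof.** Fix $\theta'$ strictly between the two sides of the hypothesis. Fix also an integer $M\ge1$ and times $0=t_1<\dots<t_K=1$.

*Heights and lengths.* Let $z_j=-M+j/M$ for $0\le j\le2M^2$. Continue by $z_{j+1}=\min\{e^{z_j},\log n\}$ until the first index $m$ with $z_m=\log n$. Then $m\le2M^2+\ell$. Set $z_{m+1}=e^{z_m}=n$ and $w_j=(K-1)e^{j\theta'/\ell}$. For large $n$,
$$(1+\varepsilon_n)w_j<w_{j+1}\qquad\text{and}\qquad w_{m+1}<K.$$

*The law.* Let $\nu$ place mass $(z_j-z_{j-1})/\sqrt n$ at $w_j-w_0\in(0,1)$ for $1\le j\le m$. Its total mass $\sigma$ tends to $0$. Let $\nu_i$ be its translate by $i$. Put $p_0=p-M/\sqrt n$ and $a_i=(t_{i+1}-t_i)(1-p_0-\sigma)$, and define
$$P=(2p_0+\sigma-1)\,\delta_0+\sum_{i=1}^{K-1}\big(a_i\,\delta_{i-K}+(a_i-\sigma)\,\delta_i\big)+\sum_{i=0}^{K-1}\nu_i.$$
For large $n$ the weights are positive, and they sum to $1$.

Let $I_i(w)=[i-K,\,i-K+w]$ for $1\le i\le K$. We have $P(i-1,i]=a_i=P\{i-K\}$ for $1\le i<K$, so every $I_i(w_0)$ has mass $p_0$. It follows that $P(I_i(w))=p+z_j/\sqrt n$ for $w_j\le w<w_{j+1}$ and $j\le m$.

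No other interval of that length has more mass. If its left endpoint is at most $0$, it can be slid to the right, without losing mass, until it equals some $I_i(w)$. Otherwise its mass is at most $1-p_0<p_0$. Thus $g=z_j$ on $[w_j,w_{j+1})$.

*The selected length.* Let $\hat\jmath$ be the first $j\le m$ for which some $I_i(w_j)$ contains at least $k$ residuals, or $m+1$ if there is none. If $\hat\jmath\le m$, then $W\le w_{\hat\jmath}$. In every case,
$$g\big((1+\varepsilon_n)W\big)\le z_{\hat\jmath}.$$
Let $X^*=\max_iX(\alpha t_i)$. Since $t(I_i(w_j))\to\alpha t_i$, Lemma 1(d) gives
$$\max_i\sqrt n\,\big(P_n(I_i(w_j))-k/n\big)=z_j+X^*+o_1(1)$$
uniformly in $j\le m$. The left side is negative for $j<\hat\jmath$. Using $j=\min\{\hat\jmath,2M^2\}-1$ when $\hat\jmath\ge1$, we get
$$\min\{z_{\hat\jmath},M\}\le\max\{-X^*,-M\}+1/M+o_1(1).$$
The remaining levels are reached rarely. By Lemma 1(c),
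$$\mathbb E(z_{\hat\jmath}-M)_+\le\sum_{j=2M^2}^mz_{j+1}\,\mathbb P(\hat\jmath>j)\le\sum_{j=2M^2}^me^{z_j-2z_j^2}\le2\sum_{i\ge M}e^{-i^2}.$$
The last step holds because these $z_j$ start at $M$ and increase by at least $1$, except possibly at $j=m$.

Combining these bounds with (2) gives
$$\liminf\sqrt n\,\Delta_n(\varepsilon_n)\ge\mathbb E\min\{X^*,M\}-\frac1M-2\sum_{i\ge M}e^{-i^2}.$$
Let $M\to\infty$. By Brownian scaling and continuity, the supremum of $\mathbb EX^*$ over our choices of $t_i$ is $\gamma_K$. ∎

The atoms are inessential. Adding independent uniform noise on $[0,h]$ does not increase $Q$, and it increases $W$ by at most $h$. Letting $h\downarrow0$ for each $n$ and using the right-continuity of $Q$ gives the same bound for laws with densities.

For $K=1$, Prop. 1 only says that the deficit is $o(n^{-1/2})$. In fact it is much smaller. To prove this we use a standard consequence of peeling.

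**Lemma 4.** *Let $N(S)$ count how many of $m$ i.i.d. draws from $\mu$ fall in $S$. Let $S$ range over the sets $\{\phi\le b\}$, or the sets $\{\phi<b\}$, for a fixed extended-real function $\phi$. For $0<\tau\le1$,*
$$\mathbb E\sup_S\big(|N(S)-m\mu(S)|-\tau m\mu(S)\big)_+\le C/\tau.$$

**Proof.** By the quantile transform, it suffices to treat uniform draws and the counts $N(t)$ of $[0,t]$. Let $M(u)=\sup_{t\le\min\{u,1\}}|N(t)-mt|$. If $mu\ge1$, then $\mathbb EM(u)^4\le C(mu)^2$. For $u\le1/2$ this is Doob's inequality for the martingale $(N(t)-mt)/(1-t)$, and for $u>1/2$ it follows from Lemma 1(b).

With $u_j=2^j/(m\tau^2)$, the supremum is at most $M(u_0)+\sum_{j\ge1}(M(u_j)-\tau mu_{j-1})_+$. The first term has mean at most $C/\tau$. Since $(x-y)_+\le x^4/y^3$, the $j$-th term has mean at most $C2^{-j}/\tau$. ∎

**Proposition 3.** *If $\varepsilon_n\le1/10$ and $\liminf\varepsilon_n\ell>\log2$, then for large $n$,*
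$$\sup_P\operatorname{def}(\hat S,P)\le\frac C{n\varepsilon_n}.$$

**Proof.** Write $\varepsilon=\varepsilon_n$, so that $\varepsilon\ge1/(2\ell)$ for large $n$. Fix a hard $P$, and take $r_*$ from Lemma 3 with $\beta=2$. We compare $\hat S$ with the symmetric interval about the true median, whose coverage after tie-breaking is the variable $V$ of Lemma 1(e). Put
$$x(I)=P(I)-V,\qquad x_n(I)=P_n(I)-k/n.$$
Since $\mathbb EV=p$, we must show that $\mathbb E\,x(\hat S)\ge-C/(n\varepsilon)$.

Let $\rho=1+\varepsilon/4$. Because $\varepsilon\le1/10$, we have $\rho(1+2\eta)+2\eta\le\lambda$. We measure the gain from stretching by
$$\mathcal Q=\{Q(0)\}\cup\{Q(\rho^j):j\in\mathbb Z\},\qquad\delta(v)=\operatorname{dist}(v,\mathcal Q),\qquad\Gamma=\mathbb E\,\delta(V).$$
We measure the sampling error by
$$\mathcal I=\{I:A_{\eta W}\subseteq I\subseteq A_{(1+\varepsilon)W}\},\qquad\xi=\sup_{I\in\mathcal I}\big(|x_n(I)-x(I)|-\tfrac12|x(I)|\big)_+.$$
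Treating the two signs of $x(I)$ separately gives
$$x(I)\ge\tfrac23x_n(I)-2\xi\qquad\text{for }I\in\mathcal I\text{ with }x_n(I)\ge0.\tag{6}$$

*Step 1: a bound for each sample.* Work on the event $\mathcal E=\{\kappa<p-1/2\}$. There, every interval with at least $k$ residuals has mass above $1/2$ and contains $0$. This applies to $\hat J$ and to a shortest such interval $I_0$. Hence $R\le W\le2R$ and $\hat S\in\mathcal I$. We claim that
$$x(\hat S)\ge\tfrac13\delta(V)-3\xi.\tag{7}$$
If $\delta(V)\le2\xi$, this follows directly from (6). Suppose that $\delta(V)>2\xi$.

The interval $I_1=I_0\cup A_{\eta W}$ lies in $\mathcal I$ and has length at most $(1+2\eta)W$. By (6), $P(I_1)\ge V-2\xi>V-\delta(V)$. Let $w$ be the least element of $\{0\}\cup\{\rho^j:j\in\mathbb Z\}$ with $w\ge(1+2\eta)W$. Then $Q(w)$ belongs to $\mathcal Q$ and exceeds $V-\delta(V)$. By the definition of $\delta$, it is at least $V+\delta(V)$.

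An interval attaining $Q(w)$ has mass at least $P(I_0)>1/2$, so it contains $0$. Let $I_2$ be its union with $A_{\eta W}$. Then $|I_2|\le(\rho(1+2\eta)+2\eta)W\le\lambda W$ and $I_2\in\mathcal I$. The optimality of $\hat J$ gives
$$x_n(\hat S)\ge x_n(I_2)\ge\tfrac12x(I_2)-\xi\ge\tfrac12\delta(V)-\xi.$$
Now (6) yields (7). Off $\mathcal E$ we use $x(\hat S)\ge-1$, and we conclude that
$$\mathbb E\,x(\hat S)\ge\tfrac13\Gamma-3\,\mathbb E\xi-2\,\mathbb P(\mathcal E^c).\tag{8}$$

*Step 2: localization.* Call $v$ *central* if $|v-p|\le n^{-2/5}$. For central $v$, with $r=F^{-1}(v)$, put
$$D_0(v)=\min\{F(3r)-v,\ (v-F(\eta r))_+\}.$$
We define a function $D$ and an event $\mathcal G$ in two cases, which depend on $P$ and not on the sample.

- *Case A: $D_0(v)\le2n^{-2/5}$ for all central $v$.* Let $D=D_0$ and $\mathcal G=\mathcal E\cap\{V\text{ central}\}$.
- *Case B: otherwise.* Let $D(v)=\min\{D_0(v),(F(r_*)-v)_+\}$ and $\mathcal G=\mathcal E\cap\{V\text{ central}\}\cap\{(1+\varepsilon)W\le r_*\}$.

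By (1) and Lemma 3, $F(r_*)\le Q(2r_*)\le p+(\log n)/\sqrt n$. So in both cases $D(v)\le2n^{-2/5}$ for all central $v$.

In Case B, some $r>0$ satisfies $F(3r)>p+n^{-2/5}$ and $F(\eta r)<p-n^{-2/5}$. By (1), $Q(w)$ is then central only if $\eta r<w<6r$. Hence $\mathcal Q$ has at most $1+\log(6/\eta)/\log\rho\le C\ell^2$ central points. They cut $[p-n^{-1/2},p+n^{-1/2}]$ into at most $C\ell^2$ pieces, and the integral of $\delta$ over a piece of length $d$ is at least $d^2/4$. Cauchy–Schwarz and Lemma 1(e) give
$$\Gamma\ge c/(\ell^2\sqrt n)\qquad\text{in Case B.}$$

We always have $\xi\le\kappa+|V-k/n|$, so $\mathbb E[\xi;\mathcal G^c]\le C\sqrt{\mathbb P(\mathcal G^c)/n}$. In Case A, $\mathbb P(\mathcal G^c)\le Ce^{-cn^{1/5}}$. Case B adds $e^{-2\ell^2}$ to this probability, which contributes at most $Ce^{-\ell^2}/\sqrt n=o(\Gamma)$. In both cases, for large $n$,
$$3\,\mathbb E[\xi;\mathcal G^c]+2\,\mathbb P(\mathcal E^c)\le\tfrac1{12}\Gamma+\tfrac1n.\tag{9}$$

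*Step 3: the sampling error.* Condition on $V=v$, with $v$ central. Let $\bar P$ and $\bar P_n$ be the law and the empirical law of the pairs $(Z_i,T_i)$. For an interval $I\ni0$, the sets gained and lost relative to $\{t\le v\}$ are
$$I^+=\{(z,t):z\in I,\ t>v\},\qquad I^-=\{(z,t):z\notin I,\ t\le v\}.$$
Then $x(I)=\bar P(I^+)-\bar P(I^-)$ and $x_n(I)=\bar P_n(I^+)-\bar P_n(I^-)$.

On $\mathcal G$, every $I\in\mathcal I$ satisfies $A_{\eta R}\subseteq I\subseteq A_{3R}$, and also $I\subseteq A_{r_*}$ in Case B. Now $I\subseteq A_r$ implies $\bar P(I^+)\le(F(r)-v)_+$, while $I\supseteq A_r$ implies $\bar P(I^-)\le(v-F(r))_+$. So the smaller of these two masses is at most $D(v)$, and
$$\bar P(I^+)+\bar P(I^-)\le|x(I)|+2D(v).\tag{10}$$

Split $I^+$ and $I^-$ according to whether $z\ge0$. Each of the four pieces depends on one endpoint of $I$ and ranges over a family covered by Lemma 4. Given $V=v$, the sample consists of $k-1$ i.i.d. draws from $\bar P(\cdot\mid T\le v)$, then $n-k$ i.i.d. draws from $\bar P(\cdot\mid T>v)$, and one point with $T=v$. Both $(k-1)/v$ and $(n-k)/(1-v)$ equal $n(1+O(n^{-2/5}))$. For $n^{-3/10}\le\tau\le1/4$ and large $n$, Lemma 4 therefore gives, for all $I\ni0$,
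$$|x_n(I)-x(I)|\le2\tau\big(\bar P(I^+)+\bar P(I^-)\big)+\Xi/n,$$
where $\Xi\ge0$ and $\mathbb E[\Xi\mid V=v]\le C/\tau$. Together with (10), this yields
$$\mathbb E[\xi\mathbf 1_{\mathcal G}\mid V=v]\le4\tau D(v)+C/(n\tau).$$

Let $s=n^{-3/5}$, and let $a\in(0,1]$ be a constant chosen below. If $D(v)\le s$, take $\tau=a\varepsilon$. If $D(v)>s$, take $\tau=n^{-3/10}$, which makes the right side at most $Cn^{-7/10}\le4a\varepsilon s$. Thus
$$\mathbb E[\xi;\mathcal G]\le4a\varepsilon\int_{\text{central}}\min\{D(v),s\}f(v)\,dv+\frac C{an\varepsilon}.\tag{11}$$

*Step 4: the gain pays for the error.* We show that the integral in (11) is at most $C_1\Gamma/\varepsilon$, where $C_1\ge1$ depends only on $\alpha$.

Let $v$ be central and $r=F^{-1}(v)$. By (1), $Q(w)<v$ for $w<r$, and $Q(w)\ge F(3r)\ge v+D(v)$ for $w\ge6r$. Hence $(v,v+D(v))$ contains at most $1+\log6/\log\rho\le C/\varepsilon$ points of $\mathcal Q$.

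The set $\mathcal Q\cup\{1\}\cup s\mathbb Z$ is closed and countable. Call the components of its complement *cells*. Each cell $G$ has length at most $s$ and satisfies $\int_G\delta f\ge\frac14|G|^2\inf_Gf$. Call a pair of cells $(G,G')$ *linked* if some central $v\in G$ and some $u\in G'$ satisfy $v<u<v+\min\{D(v),s\}$.

By the count above, each cell belongs to at most $C/\varepsilon$ linked pairs. Linked cells lie within $2s$ of a common central point, so by Lemma 1(e) the density $f$ varies by at most a constant factor on their union. Writing $\min\{D(v),s\}$ as an integral over $u$ and using $|G||G'|\le|G|^2+|G'|^2$, we obtain
$$\int_{\text{central}}\min\{D,s\}f\le\sum_{\text{linked}}|G||G'|\sup_Gf\le C\sum_{\text{linked}}\Big(\int_G\delta f+\int_{G'}\delta f\Big)\le\frac{C_1\Gamma}\varepsilon.$$

Choose $a=1/(48C_1)$. Then (11) gives $3\,\mathbb E[\xi;\mathcal G]\le\Gamma/4+C/(n\varepsilon)$. Substitute this and (9) into (8). The terms in $\Gamma$ cancel, leaving $\mathbb E\,x(\hat S)\ge-C/(n\varepsilon)$. ∎

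The rate $1/(n\varepsilon)$ is optimal, even among symmetric unimodal densities.

**Proposition 4.** *There is $\varepsilon_0\in(0,1/10]$, depending only on $\alpha$, such that $\Delta_n(\varepsilon)\ge c/(n\varepsilon)$ for large $n$ and all $\varepsilon\in[n^{-1/5},\varepsilon_0]$.*

**Proof.** For a constant $a\in(0,1]$ chosen below, let $m=\lceil n\varepsilon^2/a\rceil$ and $d=1/m$. Then $a/(2n\varepsilon^2)\le d\le a/(n\varepsilon^2)\le n^{-3/5}$. Let $P$ be the equal mixture of the uniform laws on $[-8^j,8^j]$ for $1\le j\le m$.

Its density $\varphi$ is symmetric and unimodal, so $Q(w)=F(w/2)$ and $Q(W)\le F(R)=V$. On the shell $8^{j-1}<|z|\le8^j$, the density is a constant $\varphi_j\in[d8^{-j}/2,\ d8^{-j}]$. Also $r\varphi(r)\le d$ for all $r\ge0$, which gives
$$Q((1+\varepsilon)W)\le Q(W)+2\varepsilon d.\tag{12}$$

Call $v$ *good* if $|v-p|\le n^{-1/2}$ and $F^{-1}(v)\in[8^j/4,8^j/2]$ for some $j$. Each shell has mass at most $2d=o(n^{-1/2})$, and the stated radii account for at least a quarter of that mass. By Lemma 1(e), $V$ is good with probability at least $c$.

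Condition on a good value $V=v$. The density equals $\varphi_j$ on $R/2<|z|\le3R/2$. Put $u=\varphi_jR/2\in[d/16,d/4]$, and define $h$ by $\varphi_jh=\sqrt{u/n}$. If $nd\ge16$, then $h\le R/2$. Moving from $A_R$ to $[-R/2,\,3R/2-h]$ loses at most $1+N_-$ residuals and gains $N_+$, where
$$N_-\sim\mathrm{Bin}\Big(k-1,\frac uv\Big),\qquad N_+\sim\mathrm{Bin}\Big(n-k,\frac{u-\sqrt{u/n}}{1-v}\Big)$$
are independent.

As $n$ and $nu$ tend to infinity, $(N_+-N_--1)/\sqrt{nu}$ converges in law to $\mathcal N(-1,2)$. So there is $C_2\ge16$ such that $N_+\ge N_-+1$ has probability at least $1/5$ when $nd\ge C_2$ and $n$ is large. On that event $W\le2R-h$, and
$$Q(W)\le F(R-h/2)=v-\sqrt{u/n}.$$
Consequently $\mathbb EQ(W)\le p-c_2\sqrt{d/n}$, where $c_2>0$ depends only on $\alpha$. By (2) and (12),
$$\Delta_n(\varepsilon)\ge c_2\sqrt{d/n}-2\varepsilon d\ge\frac{c_2\sqrt{a/2}-2a}{n\varepsilon}.$$
Choose $a$ so that the numerator is positive. Then choose $\varepsilon_0$ so that $a/(2\varepsilon_0^2)\ge C_2$, which ensures $nd\ge C_2$. ∎

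Together, the four propositions answer our question.

**Theorem 1.** *Let $0\le\varepsilon_n\le\varepsilon_0$ and $\varepsilon_n\log^*n\to\theta\in[0,\infty]$.*

1. *If $\theta>\log2$, then $c/(n\varepsilon_n)\le\Delta_n(\varepsilon_n)\le C/(n\varepsilon_n)$ for large $n$.*
2. *If $\log\frac{K+1}K<\theta<\log\frac K{K-1}$ for an integer $K\ge2$, then $\sqrt n\,\Delta_n(\varepsilon_n)\to\gamma_K$.*
3. *If $\theta=0$, then $\sqrt n\,\Delta_n(\varepsilon_n)\to2\sqrt{\alpha/\pi}$.*

*In each case the stretched interval attains the upper bound.*

**Proof.** Part 1 combines Props. 3 and 4, and part 2 combines Props. 1 and 2. For part 3, use the first claim of Prop. 1 and let $K\to\infty$ in Prop. 2. ∎

A fixed margin $\varepsilon>0$ corresponds to $\theta=\infty$, so it eventually gives a deficit $O(1/n)$. The next corollary says how late this happens. Its exponent $3/4$ could be replaced by any number in $(1/2,1)$.

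**Corollary 1.** *For the standard $k$, let $n^*(\varepsilon)$ be the largest $n$ with $\Delta_n(\varepsilon)>n^{-3/4}$. Then $\varepsilon\log^*n^*(\varepsilon)\to\log2$ as $\varepsilon\downarrow0$.*

**Proof.** Fix $0<\theta_1<\log2<\theta_2$. By Props. 2 and 3, $\Delta_n(\theta_1/\ell)>n^{-3/4}\ge\Delta_n(\theta_2/\ell)$ for large $n$. Since $\Delta_n$ is nonincreasing in $\varepsilon$, we get $\lfloor\theta_1/\varepsilon\rfloor\le\log^*n^*(\varepsilon)<\theta_2/\varepsilon$ for small $\varepsilon$. Let $\theta_1$ and $\theta_2$ tend to $\log2$. ∎

We can also remove the deficit by raising the rank. The threshold then separates a correction of $O(\log^*n)$ ranks from one of order $\sqrt n$.

**Corollary 2.** *Under the hypotheses of Prop. 3, and with its constant $C$, take $k=\lceil(1-\alpha)(n+1)+2C/\varepsilon_n\rceil$. For large $n$, the stretched interval has coverage at least $1-\alpha$ for every $P$.*

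*If instead $\limsup\varepsilon_n\ell<\log2$, any procedure of length at most $(1+\varepsilon_n)W$ with this guarantee needs $k\ge(1-\alpha)n+(\gamma_2-o(1))\sqrt n$.*

**Proof.** In the first case $k/n\to1-\alpha$, so the coverage is at least $p-C/(n\varepsilon_n)\ge1-\alpha$. In the second case, validity requires $p-(1-\alpha)\ge\Delta_n(\varepsilon_n)$, and Prop. 2 applies with $K=2$. ∎

## 4 Numerical Values

We evaluate the limiting constants of Theorem 1. The values below come from closed formulas, and we report no data experiments.

**Setup.** For centered jointly Gaussian variables, the expected maximum is half the expected range. This gives $\gamma_2=\sqrt{\alpha/\pi}$. The range of three numbers is half the sum of their pairwise distances. For times $0,t,1$, the expected maximum of $B$ is therefore $\frac14\sqrt{2/\pi}\,(1+\sqrt t+\sqrt{1-t})$, which is largest at $t=1/2$.

**Results.** The table lists the first steps of the staircase and its limit.

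| Range of $\theta$ | $\Delta_n$ to leading order | At $\alpha=0.1$ |
|---|---|---|
| $\theta>\log2$ | order $1/(n\varepsilon)$ | order $1/(n\varepsilon)$ |
| $\log\frac32<\theta<\log2$ | $\sqrt{\alpha/(\pi n)}$ | $0.178/\sqrt n$ |
| $\log\frac43<\theta<\log\frac32$ | $\frac{1+\sqrt2}2\sqrt{\alpha/(\pi n)}$ | $0.215/\sqrt n$ |
| $\theta=0$ | $2\sqrt{\alpha/(\pi n)}$ | $0.357/\sqrt n$ |

The last row agrees with Frey's approximation, since $2/\sqrt\pi\approx1.128$. Below the threshold, stretching recovers at most half of that loss. Above it, stretching recovers all but a vanishing fraction.

**Practical Recommendation.** Our guarantees are asymptotic in $\log^*n$, and Cor. 1 shows that this is inherent in the problem. They should not be invoked for calibration sets of clinical size, such as the 35 patients in [3]. When the offset is tuned on such a set and a distribution-free guarantee is required, we advise against relying on a small percentage margin. The rank correction of [8], the selection correction of [12], or separate tuning data provide that guarantee.

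## 5 Conclusion

We determined how much coverage must be lost by an interval that stays within a factor $1+\varepsilon$ of the best bias correction in hindsight. The loss falls from order $n^{-1/2}$ to order $1/(n\varepsilon)$ at $\varepsilon\sim(\log2)/\log^*n$, after infinitely many jumps in its leading constant. We have not determined the behavior exactly at the jumps. Our upper bounds also use independence and the absolute residual score, and their extension to quantile-based scores remains open.

## References

[1] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*, Springer, 2005.

[2] J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman, "Distribution-free predictive inference for regression," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[3] M. Y. Cheung, T. J. Netherton, L. E. Court, A. Veeraraghavan, and G. Balakrishnan, "Bias-aware conformal prediction for metric-based imaging pipelines," arXiv:2410.05263.

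[4] H. Linusson, U. Johansson, and T. Löfström, "Signed-error conformal regression," in *PAKDD*, 2014.

[5] Y. Romano, E. Patterson, and E. Candès, "Conformalized quantile regression," in *NeurIPS*, 2019.

[6] R. Grübel, "The length of the shorth," *Ann. Statist.*, vol. 16, pp. 619–628, 1988.

[7] A. Di Bucchianico, J. H. J. Einmahl, and N. A. Mushkudiani, "Smallest nonparametric tolerance regions," *Ann. Statist.*, vol. 29, pp. 1320–1343, 2001.

[8] J. Frey, "Data-driven nonparametric prediction intervals," *J. Statist. Plann. Inference*, vol. 143, 2013.

[9] Y. Yang and A. K. Kuchibhotla, "Selection and aggregation of conformal prediction sets," *J. Amer. Statist. Assoc.*, 2025.

[10] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan, "Volume optimality in conformal prediction with structured prediction sets," arXiv:2502.16658.

[11] B. Le Bars and P. Humbert, "On volume minimization in conformal regression," arXiv:2502.09985.

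[12] R. Liang, W. Zhu, and R. F. Barber, "Conformal prediction after data-dependent model selection," arXiv:2408.07066.

[13] T. Wang, "Asymptotic length of conformal prediction intervals under different tail allocations," arXiv:2604.25202.

[14] V. Srinivas, "Online conformal prediction with efficiency guarantees," arXiv:2507.02496.

[15] W. Hengartner and R. Theodorescu, *Concentration Functions*, Academic Press, 1973.

[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[17] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*, Wiley, 1986.

[18] H. Chernoff, "Estimation of the mode," *Ann. Inst. Statist. Math.*, vol. 16, 1964.
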